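# A Short Proof of Morris's Lower Bound for RANDOM-EDGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Morris constructed, for each odd $n$, a P-matrix linear complementarity problem of order $n$ on which RANDOM-EDGE, started next to the solution, needs at least $\left(\frac{n-1}{2}\right)!$ pivots on average. We give a short proof of this bound for the same problems and the same starting vertex. It rests on the observation that the zero coordinates of the current vertex always lie, up to a cyclic shift, in odd positions. Counting the steps toward the solution then gives the factorial, and also the exact expectation.

## 1 Introduction and terminology

The *linear complementarity problem* (LCP) with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for vectors $w,z\ge 0$ satisfying $w=Mz+q$ and $w_iz_i=0$ for all $i$. We assume that $M$ is a *P-matrix*, that is, a matrix with positive principal minors. By a theorem of Samelson, Thrall and Wesler [7], the problem then has exactly one solution.

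Stickney and Watson [8] described simple principal pivot algorithms for this problem as walks on an oriented $n$-cube. The algorithm RANDOM-EDGE chooses each step of such a walk uniformly at random. The main result of Morris [6] is that this can be far slower than inspecting all $2^n$ vertices.

THEOREM **1.1** [6, Proposition 4.4] *Let $n$ be odd, and consider the P-matrix LCP with equations*
$$w_i=z_i+2z_{i+1}-1,\qquad i=1,\dots,n,$$
*where $z_{n+1}=z_1$. Started at the vertex $(0,1,\dots,1)$, RANDOM-EDGE makes at least $\left(\frac{n-1}{2}\right)!$ pivots in expectation.*

Morris's proof has four stages. He finds the orientation at every vertex by cutting the vertex into blocks and solving a linear system for each block. He then examines how each kind of pivot changes the signs of the basic variables, and deduces that a certain potential is monotone. Next he determines the block structure on one level set of the potential. Finally he solves a tridiagonal system for the expected path lengths.

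The simplest later treatment that we know is that of Foniok, Fukuda, Gärtner and Lüthi [1, Section 4]. They encode Morris's sign rule in a two-state transducer and use a simpler level function. They retain the case analysis of sign changes, and they refer to [6] for the running time of the resulting random walk. Gärtner and Thomas [3] also point to a description of the orientation in Gärtner's lecture notes [2], which we have not consulted.

Our proof uses no blocks, transducer or level function, and it never compares the signs before and after a pivot. We keep track of a condition on the vertex alone: after a cyclic shift, all its zeros are in odd positions and one of them is in position $n$. One substitution in the equations identifies the pivots at such a vertex. All of them are in odd positions, and so the condition persists.

The examples are Morris's, and the one-dimensional random walk at which we arrive is the one he found. The simplification lies in how that walk is obtained and evaluated. To evaluate it we balance upward against downward steps. This is a standard device for birth-and-death chains [5, Chapter 1], and expected edge counts for RANDOM-EDGE are treated as a flow in [4].

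Sections 2 and 3 contain the definitions. The whole proof consists of Lemma 4.2 and Theorem 4.3.

## 2 P-cubes

We name a vertex $u\in\{0,1\}^n$ of the cube by its set of zeros, $Z=\{i:u_i=0\}$. The *basic solution* at $Z$ is the solution of $w=Mz+q$ with
$$z_i=0\quad (i\in Z),\qquad w_i=0\quad (i\notin Z).$$
It exists and is unique because the principal minors of $M$ are nonzero. The problem is *nondegenerate* if $z_i-w_i\neq0$ for every $i$ in every basic solution.

DEFINITION **2.1** *Let $(w,z)$ be the basic solution at $Z$. A pivot at $Z$ is either the deletion of an index $i\in Z$ with $z_i-w_i>0$, or the insertion of an index $i\notin Z$ with $z_i-w_i<0$.*

This is the usual rule: coordinate $i$ may be changed when its basic variable, $w_i$ or $z_i$, is negative. For a nondegenerate P-matrix LCP, the pivots give each edge of the cube exactly one direction. The resulting *P-cube* has a unique sink, whose basic solution solves the LCP [8].

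## 3 The algorithm RANDOM-EDGE

ALGORITHM **3.1** *As long as there is a pivot at the current vertex, choose one of the available pivots uniformly at random and perform it.*

The *length* of a run is its number of pivots. A P-cube can have directed cycles, so a run may visit the same vertex many times.

## 4 Morris's cyclic examples

For $n=1$, Theorem 1.1 only says that one pivot is needed. From now on let $n=2k+1$ with $k\ge1$, and read indices modulo $n$. We write the equations of Theorem 1.1 as
$$z_i-w_i=1-2z_{i+1}. \tag{1}$$
They are invariant under cyclic shifts of the indices.

We first check that they define a P-cube. The matrix $M$ has determinant $1+2^n$, since $n$ is odd. A proper principal submatrix omits some index, which by symmetry we may take to be $n$, and it is then triangular with unit diagonal. So $M$ is a P-matrix. If $Z\ne\emptyset$, reading (1) backward from an element of $Z$ shows that every $z_i$ is an integer. Hence every $z_i-w_i$ is odd, and in particular nonzero. If $Z=\emptyset$, every $z_i$ equals $1/3$. Thus the problem is nondegenerate and its sink is $\emptyset$.

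DEFINITION **4.1** *Let $W_h=\{h,h-2,\dots,h-2k\}$, a set of $k+1$ indices. We call $h$ a leader of $Z$ if $h\in Z\subseteq W_h$.*

Every one-element set has a leader. This includes the starting vertex $Z=\{1\}$ of Theorem 1.1.

LEMMA **4.2** *If $h$ is a leader of $Z$, then the pivots at $Z$ are exactly the deletion of $h$ and the insertions of the elements of $W_h\setminus Z$. Each of them produces a set that is empty or has a leader.*

**Proof** By symmetry assume $h=n$, so that $W_h=\{1,3,\dots,n\}$. No even index is in $Z$, so (1) gives
$$z_i=1-2z_{i+1}\quad(i\text{ even}),\qquad\text{and hence}\qquad z_i-w_i=4z_{i+2}-1\quad(i<n\text{ odd}).$$
We have $z_n=0$, and each $z_i$ equals either $0$ or $z_i-w_i$. Descending induction therefore gives $z_i\le0$ for all odd $i$. It follows that $z_i-w_i$ is negative for odd $i<n$ and positive for even $i$, and that $z_n-w_n=1-2z_1$ is positive. By Definition 2.1, the pivots are as stated.

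After an insertion, $n$ is still a leader. After the deletion, the largest remaining element $g$, if there is one, is a leader, because $W_g$ contains $1,3,\dots,g$. ∎

THEOREM **4.3** *For the LCP (1) with $n=2k+1\ge3$, the expected length of a run of RANDOM-EDGE started at any neighbor of the sink is*
$$2\sum_{i=0}^{k}\frac{k!}{i!}-1\;>\;k!.$$

**Proof** By Lemma 4.2, every nonempty set reached has some size $j\le k+1$, and admits one deletion and $k+1-j$ insertions. From any such set, with probability at least $1/(k+1)!$, the algorithm makes only deletions and stops within $k+1$ steps. So the expected length is finite.

Let $d_j$ be the expected number of steps from size $j$ to size $j-1$. Whenever the size is $j$, an insertion is $k+1-j$ times as likely as a deletion. Summing over time, the expected number of steps from $j$ to $j+1$ is $(k+1-j)d_j$. A run starts at size $1$ and stops on reaching size $0$. It therefore steps from $1$ to $0$ once, and for $j\ge1$ it steps from $j+1$ to $j$ exactly as often as from $j$ to $j+1$. Thus
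$$d_1=1,\qquad d_{j+1}=(k+1-j)\,d_j\quad(1\le j\le k).$$
In particular $d_{k+1}=k!$, which proves Theorem 1.1.

More generally, $d_j=k!/(k+1-j)!$. A run has one insertion fewer than it has deletions, so its expected length is $2(d_1+\dots+d_{k+1})-1$, as claimed. ∎

For $n=3,5,7,9$ the expected lengths are $3,9,31,129$, in agreement with the recurrence in [6]. Every path to the sink passes through one of its neighbors, and RANDOM-EDGE has no memory. The value in Theorem 4.3 is therefore a lower bound from every starting vertex other than the sink.

The sets with a leader are those with exactly one odd gap between cyclically consecutive elements. They form the level set $\psi(n)$ of [6], called level 1 in [1]. Describing them by the inclusion $Z\subseteq W_h$ is what lets us ignore the rest of the cube.

The proof also shows what the number $\left(\frac{n-1}{2}\right)!$ counts. The only pivot at a set $W_h$ is a deletion, so $d_{k+1}$ is the expected number of visits to these $n$ sets. A run started next to the solution thus visits the cyclic shifts of $(0,1,0,1,\dots,0,1,0)$ exactly $\left(\frac{n-1}{2}\right)!$ times in total, on average.
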